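\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithmic}
\usepackage[bookmarks=false]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\hk}{\hat{\boldsymbol{\kappa}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hCov}{\widehat{\operatorname{Cov}}}
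\allowdisplaybreaks

\title{A Short Convergence Proof for the\\ Second Order Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second order linear model adds a rank-$k$ quadratic form to a linear
regression in dimension $d$. The main theorem of Lin, Qiu, Hong and Ye
(2017) states that an alternating moment iteration learns this model at
a linear rate $\delta$ from mini-batches of size
$\tilde O(\delta^{-2}\max\{k^2d,\tau^{-2}\})$, where $\tau$ is the moment
invertibility constant of the sub-gaussian features. We give a short
proof of this guarantee and improve $k^2d$ to $kd$. One symmetrization
argument replaces the separate concentration bounds for the moment
operators, and one matrix identity replaces the analysis of principal
angles. The theorem is false for the algorithm as originally printed, so
we correct the algorithm. The hypotheses, error norm and rate are
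unchanged.
\end{abstract}

\section{Introduction}

In the second order linear model (SLM), the label of an instance
$\bx\in\R^d$ is
\begin{equation}
y=\bx^\top\bw^*+\bx^\top M^*\bx\ ,\label{eq:model}
\end{equation}
where $M^*$ is symmetric of rank $k$. With $\bw^*=0$ this is symmetric
rank-one matrix sensing \citep{cai2015,kueng2017}, which contains phase
retrieval. With the linear term it is the generalized form of the
factorization machine \citep{rendle2010,linye2016}. The task is to
recover $\{\bw^*,M^*\}$ from far fewer than $d^2$ samples.

For Gaussian instances, \citet{linye2016} proposed to estimate the
current error from moments of the residual on a fresh mini-batch, and to
keep the rank low by a QR step. \citet{lin2017} extended this to skewed
sub-gaussian instances under the name moment-estimation-sequence (MES)
method. Their Theorem~2 is our subject. A later version
\citep{lin2019} follows the same route. One bounds a quartic matrix sum
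by truncation and the matrix Bernstein inequality, proves four further
concentration estimates, perturbs a family of $2\times2$ linear systems,
and combines the errors. Convergence is then deduced from an analysis in
the style of the noisy power method \citep{hardt2014}, which in
\citet{linye2016} uses Wedin's theorem and three coupled recursions.

The other results we know concern different or special cases.
\citet{soltani2017} treat Gaussian instances with $\bw^*=0$ by singular
value projection \citep{jain2010}. They use $\tilde O(k^2d)$ samples,
independently of the condition number, and draw on the concentration
results above. Rank-optimal nonconvex guarantees are known for asymmetric
rank-one measurements \citep{foucart2019,mcrae2026}. None of these has to
separate a linear term from the diagonal of $M^*$.

Our proof starts from the observation that, after centering the residual
$z$, every statistic in the MES method is an empirical covariance between
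$z$ and a polynomial of degree at most two in $\bx$. The contraction
principle removes $z$ from such a covariance at a logarithmic cost. What
remains is an ordinary sample covariance matrix and some scalar averages,
so no quartic matrix sum has to be estimated. For the iteration, we show
in a few lines that near $M^*$ one QR step is as accurate as a truncated
SVD, up to an absolute constant. A single scalar error then contracts at
every step.

\textbf{Contribution} We prove the guarantee of
\citet[Theorem~2]{lin2017} for the whole range of its parameters, with
$kd$ in place of $k^2d$ and with any rate $\delta\le1$. The proof consists
of three short lemmas and an induction. It uses no result from the papers
above, only the textbook inequalities listed in Appendix~\ref{app:prelim}.
The guarantee is proved for a corrected algorithm, since it fails for the
printed one. Subsection~\ref{sub:changes} lists every change, gives a
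counterexample, and states what holds if only the evident slips are
corrected.

Section~\ref{sec:notation} fixes notation and states the original claim.
Section~\ref{sec:method} gives the algorithm and the theorem.
Section~\ref{sec:analysis} derives the theorem from the three lemmas,
which are proved in the appendix. Section~\ref{sec:conclusion} concludes.

\section{Notation and Background}\label{sec:notation}

The instances are i.i.d.\ copies of a coordinate sub-gaussian vector
$\bx$. That is, its coordinates are independent, with $\E x_j=0$,
$\E x_j^2=1$ and $\E\exp(x_j^2/K^2)\le2$. As in \citet{lin2017}, $K$ is a
constant. The letter $C$ denotes positive constants depending only on $K$.
Put
\[
\kappa_j=\E x_j^3,\qquad \phi_j=\E x_j^4,\qquad \tau_j=\phi_j-1-\kappa_j^2 .
\]
These are at most $C$ in absolute value, and $\tau_j\ge0$ as we will see
below. The distribution has the \emph{Moment Invertible Property} with
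constant $\tau>0$ ($\tau$-MIP) if $\tau_j\ge\tau$ for all $j$. Let
$p=\max_j\max\{1,|\kappa_j|,|\phi_j-3|,|\phi_j-1|\}$.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$
for the Frobenius norm, $\circ$ for the entrywise product, and $\diag M$
for the vector of diagonal entries. The nonzero singular values of $M^*$
are $\sigma_1^*\ge\dots\ge\sigma_k^*$, and
$\epsilon^*=\|\bw^*\|_2+\|M^*\|_2$. The columns of $\mathrm{SVD}(Z,k)$ are
top-$k$ left singular vectors of $Z$. For $Y\in\R^{d\times k}$, the matrix
$\mathrm{QR}(Y)$ has $k$ orthonormal columns whose span contains the range
of $Y$. For a random element $A$ of a normed space,
$\|A\|_{L^r}=(\E\|A\|^r)^{1/r}$. A bar denotes the average over the current
mini-batch, and for real $z$,
\[
\Cov(z,A)=\E(zA)-\E z\,\E A,\qquad \hCov(z,A)=\overline{zA}-\bar z\bar A .
\]

Theorem~2 of \citet{lin2017} asserts that, with probability at least
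$1-\eta$, the MES iterates satisfy
\begin{equation}
\epsilon_t\triangleq\|\bw^{(t)}-\bw^*\|_2+\|M^{(t)}-M^*\|_2\le\delta^t\epsilon^*\ ,
\label{eq:goal}
\end{equation}
provided the mini-batch size $n$ and the rate $\delta$ obey
\begin{equation}
n\ge\frac{C_\eta(p+1)^2}{\delta^2}\max\Big\{\frac{p}{\tau^2},k^2d\Big\},\qquad
\delta\le\frac{4\sqrt5\sigma_1^*+3\sigma_k^*}{4\sqrt5\sigma_1^*+3\sigma_k^*+4\sqrt5\|\bw^*\|_2^2}\ .
\label{eq:claim}
\end{equation}
Here $C_\eta$ is polylogarithmic in $1/\eta$, $n$ and the other parameters.

\subsection{Moment Elimination by Orthogonality}

The polynomial $q_j=x_j^2-\kappa_jx_j-1$ satisfies $\E q_j=\E x_jq_j=0$ and
$\E q_j^2=\tau_j$. By independence, the functions $1$, $x_j$, $q_j$ and
$x_jx_l$ ($j<l$) are mutually orthogonal. A residual
$z=\bx^\top\ba+\bx^\top\Delta\bx$ with symmetric $\Delta$ has the expansion
\[
z=\tr\Delta+\bx^\top\bb+\sum_{j\ne l}\Delta_{jl}x_jx_l+\sum_j\Delta_{jj}q_j,
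\qquad \bb=\ba+\bk\circ\diag\Delta .
\]
Its coefficients can therefore be read from covariances. Given estimates
$\hat\kappa_j$ and $\hat\tau_j$, define a symmetric matrix $\Phi=\Phi(\bx)$ by
\begin{equation}
\Phi_{jl}=\frac{x_jx_l}{2}\quad(j\ne l),\qquad
\Phi_{jj}=\frac{x_j^2-\hat\kappa_jx_j-1}{\hat\tau_j}
=\frac{q_j+(\kappa_j-\hat\kappa_j)x_j}{\hat\tau_j}\ .\label{eq:Phi}
\end{equation}
With the estimates held fixed, $\E\Phi=0$, the matrix $\Cov(z,\Phi)-\Delta$
is diagonal, and
\begin{equation}
\Cov(z,\bx)=\bb,\qquad
\Cov(z,\Phi_{jj})-\Delta_{jj}
=\frac{(\tau_j-\hat\tau_j)\Delta_{jj}+(\kappa_j-\hat\kappa_j)b_j}{\hat\tau_j}\ .
\label{eq:bias}
\end{equation}

\section{The Moment-Estimation-Sequence Method}\label{sec:method}

Algorithm~\ref{alg:mes} adds the empirical versions of these covariances
to the current model and returns to rank $k$. Like the original, it spends
one mini-batch on the moments, one on initialization, and one on each
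iteration $t\ge1$. Such an iteration needs only two products of $Z^{(t)}$
with a $d\times k$ matrix. Since $\Phi$ is a rank-one matrix plus a diagonal
one, each product takes one sweep of the current mini-batch and $O(kd)$
working memory.

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Rank $k$, mini-batch size $n$, number of initialization steps $L$.
\STATE From $n$ instances compute $\hat\kappa_j=\overline{x_j^3}$ and
$\hat\tau_j=\overline{x_j^4}-1-\hat\kappa_j^2$. Define $\Phi$ by Eq.~(\ref{eq:Phi}).
\STATE Set $\bw^{(-L)}=0$ and $M^{(-L)}=0$.
\FOR{$t=1-L,\dots,0,1,2,\dots$}
\STATE Draw a fresh mini-batch, of size $\lfloor n/L\rfloor$ if $t\le0$ and $n$ if $t\ge1$.
\STATE With $z=y-\bx^\top\bw^{(t-1)}-\bx^\top M^{(t-1)}\bx$, let
\[
\bg^{(t)}=\hCov(z,\bx),\qquad Z^{(t)}=M^{(t-1)}+\hCov(z,\Phi).
\]
\STATE $U^{(t)}=\mathrm{SVD}(Z^{(t)},k)$ if $t\le0$, and
$U^{(t)}=\mathrm{QR}(Z^{(t)}U^{(t-1)})$ if $t\ge1$.
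\STATE $V^{(t)}=U^{(t)}U^{(t)\top}Z^{(t)}U^{(t)}$ and $M^{(t)}=U^{(t)}V^{(t)\top}$.
\STATE $\bw^{(t)}=\bw^{(t-1)}+\bg^{(t)}-\hk\circ\diag(M^{(t)}-M^{(t-1)})$.
\ENDFOR
\end{algorithmic}
\caption{Corrected MES Method}\label{alg:mes}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\bx$ be coordinate sub-gaussian and $\tau$-MIP, let $y$ follow
Eq.~(\ref{eq:model}), and let $\delta,\eta\in(0,1]$. Run
Algorithm~\ref{alg:mes} with $L\ge\log_2(32p^2k\epsilon^*/\sigma_k^*)$. With
probability at least $1-\eta$, for all $t\ge0$ simultaneously,
\[
\|\bw^{(t)}-\bw^*\|_2+\|M^{(t)}-M^*\|_2\le\delta^t(\|\bw^*\|_2+\|M^*\|_2)\ ,
\]
provided
\begin{equation}
n\ge CL\log^6(8n/\eta)\,N/\delta^2,\qquad N\triangleq\max\{kd,\tau^{-2}\}\ .
\label{eq:n}
\end{equation}
If line 6 uses the SVD at every step, then $L\ge\log_2(16p^2k)$ suffices.
\end{thm}

For the least admissible $L$, the factor $CL\log^6(8n/\eta)$ is
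polylogarithmic and can serve as $C_\eta$. Eq.~(\ref{eq:claim}) then implies
both Eq.~(\ref{eq:n}) and $\delta\le1$, so Theorem~\ref{thm:main} contains
the claimed guarantee. The spectrum of $M^*$ and the size of $\bw^*$ enter
only through the logarithm $L$. In the SVD version they do not enter at all.

\subsection{Changes to the Printed Algorithm}\label{sub:changes}

The original method uses two operators $\mathcal M$ and $\mathcal W$, with
coefficients defined by $2\times2$ systems. The solutions of those systems
are $(2\hat\kappa_j,\hat\tau_j-2)/\hat\tau_j$ and
$(\hat\tau_j+\hat\kappa_j^2,-\hat\kappa_j)/\hat\tau_j$. Reading the auxiliary
operator $\mathcal H(z)$ of that paper as $\overline{z\bx\bx^\top}/2$ and
substituting gives
\[
\mathcal M(z)=\overline{z\Phi}+\tfrac12\bar zI,\qquad
\mathcal W(z)=\overline{z(\bx-\hk\circ\diag\Phi)}\ .
\]
Thus Algorithm~\ref{alg:mes} uses the same statistics, and its QR step is
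the original one. There are four changes.

\begin{enumerate}
\item[(a)] \emph{The update of $V$.} The printed rules $V^{(0)}=0$ and
$V^{(t)}=V^{(t-1)}R^{(t)\top}$ give $M^{(t)}=0$ for all $t$. We use the update
$Z^{(t)}U^{(t)}$ of \citet{linye2016} and \citet{lin2019}, projected so that
$M^{(t)}$ is symmetric.
\item[(b)] \emph{Centering.} The term $\bar zI/2$ in $\mathcal M$ is a trace
bias that does not decrease with $n$. \citet{linye2016} subtract it. We
remove it by centering $z$, which also saves a factor $k$ in the sample size.
\item[(c)] \emph{The update of $\bw$.} The operator $\mathcal W$ corresponds
to line 8 with $Z^{(t)}$ in place of $M^{(t)}$. We take the diagonal after
the rank has been reduced.
\item[(d)] \emph{Initialization.} We divide the initial mini-batch among $L$
steps of singular value projection, as used by \citet{soltani2017}. The
convergence theorem that \citet{lin2017} quote from \citet{linye2016} has a
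factor $(4\sqrt5\sigma_1^*/\sigma_k^*+3)^2$ in its sample size, which is
missing from Eq.~(\ref{eq:claim}). The $L$ steps let us do without it.
\end{enumerate}

Changes (a) and (b) correct slips, but they do not rescue the claim.

\begin{prop}\label{prop:counter}
There are uniformly bounded $\tau$-MIP distributions with
$\tau\asymp d^{-1/2}$ for which the following holds. Let $\bw^*=0$,
$M^*=\boldsymbol e_1\boldsymbol e_1^\top$ and $n=\lceil d^{5/4}\rceil$. For
large $d$, the first printed iterate $\bw^{(1)}=\mathcal W(y)$, with or
without centering, has $\|\bw^{(1)}\|_2\ge d^{1/8}/C$ with probability at
least $1/50$.
\end{prop}

Here Eq.~(\ref{eq:claim}) holds with $\delta=1/2$ and $\eta=1/100$, while
Eq.~(\ref{eq:goal}) fails at $t=1$. Our proof does apply to the original
update of $\bw$ and the original initialization, with a different sample size.

\begin{prop}\label{prop:original}
Make only changes (a) and (b). That is, start from $\bw^{(0)}=0$,
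$M^{(0)}=0$ and $U^{(0)}=\mathrm{SVD}(\hCov(y,\Phi),k)$, computed from $n$
fresh samples, and use $Z^{(t)}$ in place of $M^{(t)}$ in line 8. Then the
conclusion of Theorem~\ref{thm:main} holds provided
\[
n\ge C\log^6(8n/\eta)\,N'\max\{\delta^{-1},\epsilon^*/\sigma_k^*\}^2,\qquad
N'\triangleq\max\{kd/\tau,k/\tau^2\}\ .
\]
\end{prop}

If $\tau\ge1/k$ or $\tau$ is constant, then $N'=O(k^2d)$. Under the
restriction $\delta\le\sigma_k^*/(2\sqrt5\epsilon^*)$ of \citet{lin2019}, the
last factor in the bound on $n$ is $\delta^{-2}$. Neither proposition is
needed for Theorem~\ref{thm:main}.

\section{Theoretical Analysis}\label{sec:analysis}

We begin with the deterministic step. Both choices in line 6 preserve the
accuracy of $Z^{(t)}$ up to a factor 5.

\begin{lem}[Rank reduction]\label{lem:rank}
Let $\zeta=\|Z-M^*\|_2$. Let $P$ be the orthogonal projector onto the columns
of either
\begin{enumerate}
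\item[(i)] $\mathrm{SVD}(Z,k)$, or
\item[(ii)] $\mathrm{QR}(ZU)$, where $U^\top U=I_k$ and
$\|(I-UU^\top)M^*\|_2\le\sigma_k^*/2$.
\end{enumerate}
Then $\|(I-P)M^*\|_2\le2\zeta$ and $\|PZP-M^*\|_2\le5\zeta$.
\end{lem}

Measuring a subspace by $\|(I-P)M^*\|_2$ is customary in randomized linear
algebra \citep{halko2011}. It avoids the condition number that is lost in
passing to angles and back. The second order estimate behind case (ii) is
akin to the tangent space bound of \citet{wei2016}.

The next lemma is the key probabilistic step. It allows any dependence
between $z$ and $A$.

\begin{lem}[Removing the residual]\label{lem:mult}
Let $z$ be a real random variable and $A$ a random element of a finite
dimensional normed space, both with finite moments. For a mini-batch of $m$
independent copies of $(z,A)$ and $r\ge\max\{1,\log m\}$,
\[
\|\hCov(z,A)-\Cov(z,A)\|_{L^r}\le9\,\|z-\E z\|_{L^{2r}}\,\|\bar A-\E A\|_{L^{2r}}\ .
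\]
\end{lem}

The proof is the classical combination of symmetrization and Kahane's
contraction principle \citep{ledoux1991}. Sharper multiplier inequalities
are known \citep{mendelson2016}, but this one suffices.

Eq.~(\ref{eq:bias}) suggests measuring the linear part of a model
$\{\bw,M\}$ in shifted coordinates. Define
\[
\bu=\bw+\hk\circ\diag M,\qquad \bu^*=\bw^*+\hk\circ\diag M^*,\qquad
\cE=\|\bu-\bu^*\|_2+\|M-M^*\|_2 .
\]
Line 8 now reads $\bu^{(t)}=\bu^{(t-1)}+\bg^{(t)}$. Let
$\nu=\max_j\max\{|\hat\kappa_j-\kappa_j|,|\hat\tau_j-\tau_j|\}$. One
application of Lemma~\ref{lem:mult}, with $A=(\bx,\Phi)$, controls all the
statistics of an iteration.

\begin{lem}[One mini-batch]\label{lem:batch}
Fix moment estimates with $\nu\le\min\{1,\tau/2\}$, a vector $\bw$, and a
symmetric $M$ of rank at most $k$. Compute $\bg$ and $Z$ as in line 5 from
$m\ge N$ fresh samples. For $r\ge\max\{2,\log m\}$, the error
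$S=\|\bu+\bg-\bu^*\|_2+\|Z-M^*\|_2$ satisfies
\[
\|S\|_{L^r}\le C\sqrt N\,\big(\nu+r^3/\sqrt m\big)\,\cE\ .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\log(8n/\eta)$. Apply the scalar bounds (F3) and (F4) of
Appendix~\ref{app:prelim} to the $2d$ variables $x_j^3,x_j^4$, whose $L^r$
norms are at most $Cr^2$. By Markov's inequality, with probability at least
$1-e^{-r}$ all their averages are within $Cr^3/\sqrt n$ of their means. By
Eq.~(\ref{eq:n}), on this event
\begin{equation}
\nu\le Cr^3/\sqrt n\le\min\{1,\tau/2\}\ .\label{eq:nu}
\end{equation}
Fix such moment estimates. Every $M^{(t)}$ equals $PZ^{(t)}P$ with
$P=U^{(t)}U^{(t)\top}$, so it is symmetric of rank at most $k$. For $\Delta$
of rank at most $2k$ we have
$\|\hk\circ\diag\Delta\|_2\le2p\|\Delta\|_F\le2p\sqrt{2k}\|\Delta\|_2$. Hence
the shifted error $\cE_t$ of the $t$-th iterate satisfies
\begin{equation}
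\epsilon_t/\Lambda\le\cE_t\le\Lambda\epsilon_t,\qquad\Lambda\triangleq4p\sqrt k\ .
\label{eq:equiv}
\end{equation}

Let $S_t$ be the error of Lemma~\ref{lem:batch} at step $t$, and put
$\rho_t=5S_t/\cE_{t-1}$. If $\cE_{t-1}=0$, then $S_t=0$ and we put $\rho_t=0$.
Lemma~\ref{lem:batch} and Eqs.~(\ref{eq:n}) and (\ref{eq:nu}) give
$\E[\rho_t^r\mid\text{past}]\le(\delta/2e)^r$, whatever the past. By Markov's
inequality, the product of the first $s$ ratios exceeds $(\delta/2)^s$ with
probability at most $e^{-rs}$. Sum over $s\ge1$. Outside an event of total
probability at most $3e^{-r}\le\eta$,
\[
\rho_{1-L}\cdots\rho_t\le(\delta/2)^{t+L}\qquad\text{for all }t>-L .
\]

Whenever Lemma~\ref{lem:rank} applies at step $t$, it gives
$\cE_t\le5S_t=\rho_t\cE_{t-1}$. Case (i) applies at all steps $t\le0$.
Suppose the lemma has applied at all steps up to some $t\ge0$. Since
$\epsilon_{-L}=\epsilon^*$ and $2^L\ge2\Lambda^2\epsilon^*/\sigma_k^*$,
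Eq.~(\ref{eq:equiv}) yields
\begin{equation}
\epsilon_t\le\Lambda^2(\delta/2)^{t+L}\epsilon^*\le\delta^t\sigma_k^*/2\ .
\label{eq:final}
\end{equation}
The columns of $M^{(t)}$ lie in the range of $U^{(t)}$, so
\[
\|(I-U^{(t)}U^{(t)\top})M^*\|_2\le\|M^*-M^{(t)}\|_2\le\sigma_k^*/2 .
\]
Thus case (ii) applies at step $t+1$. By induction Eq.~(\ref{eq:final}) holds
for all $t\ge0$, and it implies Eq.~(\ref{eq:goal}) because
$\sigma_k^*\le\epsilon^*$.

In the SVD version case (i) always applies. The first inequality of
Eq.~(\ref{eq:final}) then gives Eq.~(\ref{eq:goal}) as soon as
$2^L\ge\Lambda^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Linear convergence of the corrected MES method follows from an orthogonal
expansion, a symmetrization argument and a pseudo-inverse identity. The
resulting mini-batch size is $\tilde O(\delta^{-2}\max\{kd,\tau^{-2}\})$. For
constant $\delta$ and $\tau\ge(kd)^{-1/2}$, this matches the number of
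parameters up to logarithms. Like the original theorem, ours concerns
noise-free labels and MIP distributions.

\appendix

\section{Preliminary}\label{app:prelim}

We use the following standard facts. Here $r\ge2$ and averages are over $m$
independent copies.

\begin{enumerate}
\item[(F1)] \emph{Linear and quadratic forms.} For a fixed vector $\ba$ and
matrix $\Delta$,
\[
\|\bx^\top\ba\|_{L^r}\le C\sqrt r\|\ba\|_2,\qquad
\|\bx^\top\Delta\bx-\tr\Delta\|_{L^r}\le Cr\|\Delta\|_F .
\]
These are the integrated forms of the sub-gaussian Hoeffding inequality
\citep[Section~2.6]{vershynin2018} and the Hanson--Wright inequality
\citep{rudelson2013}.

\item[(F2)] \emph{Sample covariance.} With probability at least $1-2e^{-s}$,
\[
\|\overline{\bx\bx^\top}-I\|_2\le C\big(\sqrt{(d+s)/m}+(d+s)/m\big)
\]
\citep[Theorem~4.6.1]{vershynin2018}. For $m\ge d$, integration gives
$\|\overline{\bx\bx^\top}-I\|_{L^r}\le Cr\sqrt{d/m}$ in the spectral norm.

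\item[(F3)] \emph{Rosenthal's inequality.} Independent centered real
variables satisfy
$\|\sum Y_i\|_{L^r}\le Cr\max\{(\sum\E Y_i^2)^{1/2},(\sum\E|Y_i|^r)^{1/r}\}$
\citep{jsz1985}. Hence for real $Y$ and $r\ge\log m$,
\[
\|\bar Y-\E Y\|_{L^r}\le Cr\big(\sqrt{\Var(Y)/m}+\|Y\|_{L^r}/m\big).
\]

\item[(F4)] \emph{From coordinates to vectors.} If $\|Y_j\|_{L^r}\le\beta$ for
$j=1,\dots,\ell$, then $\|\max_j|Y_j|\|_{L^r}\le\ell^{1/r}\beta$ and
$\|(\sum_jY_j^2)^{1/2}\|_{L^r}\le\sqrt\ell\beta$. The first follows by bounding
a maximum by a sum, the second by the triangle inequality in $L^{r/2}$.

\item[(F5)] \emph{Symmetrization.} Let $X_i$ be independent elements of a
normed space and $s_i$ independent uniform signs. For every $r\ge1$,
$\|\sum(X_i-\E X_i)\|_{L^r}\le2\|\sum s_iX_i\|_{L^r}$. If the $X_i$ are
centered, then also $\|\sum s_iX_i\|_{L^r}\le2\|\sum X_i\|_{L^r}$
\citep[Section~6.1]{ledoux1991}.
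\end{enumerate}

\section{Proof of Lemma \ref{lem:rank}}

\begin{proof}
Put $B=(I-P)M^*$. In case (i),
$\|B\|_2\le\|(I-P)Z\|_2+\zeta\le2\zeta$, since $PZ$ is a best rank-$k$
approximation of $Z$ and $M^*$ has rank $k$.

In case (ii), put $Q=UU^\top$, so that $(I-P)ZQ=0$. The pseudo-inverse
satisfies $M^*=M^*M^{*\dagger}M^*$. Therefore
\[
B=BQ+B(I-Q)=(I-P)(M^*-Z)Q+B\,M^{*\dagger}\,M^*(I-Q).
\]
We have $\|M^{*\dagger}\|_2=1/\sigma_k^*$ and, by symmetry,
$\|M^*(I-Q)\|_2\le\sigma_k^*/2$. So $\|B\|_2\le\zeta+\|B\|_2/2$, and again
$\|B\|_2\le2\zeta$.

In both cases $PZP-M^*=P(Z-M^*)P-B-PB^\top$ has norm at most $5\zeta$.
\end{proof}

\section{Proof of Lemma \ref{lem:mult}}

\begin{proof}
Neither side changes when constants are added to $z$ or $A$, so assume
$\E z=0$ and $\E A=0$. Let $H=\max_i|z_i|$. For fixed data, the function
$c\mapsto\E_s\|\sum_is_ic_iA_i\|^r$ is convex, and it equals
$H^r\E_s\|\sum_is_iA_i\|^r$ at every vertex of the cube $[-H,H]^m$. Its value
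at $c=(z_1,\dots,z_m)$ is therefore no larger. Together with (F5) and the
Cauchy--Schwarz inequality, this gives
\begin{align*}
\|\overline{zA}-\E(zA)\|_{L^r}
&\le2\Big\|\frac1m\sum_is_iz_iA_i\Big\|_{L^r}
\le2\Big\|\frac Hm\sum_is_iA_i\Big\|_{L^r}\\
&\le2\|H\|_{L^{2r}}\Big\|\frac1m\sum_is_iA_i\Big\|_{L^{2r}}
\le4\|H\|_{L^{2r}}\|\bar A\|_{L^{2r}} .
\end{align*}
Since $|\bar z|\le H$, also
$\|\bar z\bar A\|_{L^r}\le\|H\|_{L^{2r}}\|\bar A\|_{L^{2r}}$. Finally
$\|H\|_{L^{2r}}\le\sqrt e\,\|z\|_{L^{2r}}$ by (F4), and $5\sqrt e<9$.
\end{proof}

\section{Proof of Lemma \ref{lem:batch}}

\begin{proof}
The residual is $z=\bx^\top\ba+\bx^\top\Delta\bx$ with $\ba=\bw^*-\bw$ and
$\Delta=M^*-M$. Recall that $\bb=\ba+\bk\circ\diag\Delta$, while
$\bu^*-\bu=\ba+\hk\circ\diag\Delta$. As $\Delta$ has rank at most $2k$ and
$\nu\le1$,
\[
\|\ba\|_2+\|\Delta\|_F\le C\sqrt k\,\cE,\qquad
\|\bb-(\bu^*-\bu)\|_2\le\nu\sqrt{2k}\,\cE,\qquad |b_j|\le\cE .
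\]
Let $A=(\bx,\Phi)$, and give vector--matrix pairs the sum of the Euclidean and
spectral norms. Then $\E A=0$, and $S$ is the distance from $\hCov(z,A)$ to
$(\bu^*-\bu,\Delta)$.

\emph{Bias.} We have $\hat\tau_j\ge\tau_j/2$. By Eq.~(\ref{eq:bias}), the
distance from $\Cov(z,A)$ to $(\bu^*-\bu,\Delta)$ is at most
$(\sqrt{2k}+4/\tau)\nu\cE\le6\sqrt N\nu\cE$.

\emph{Fluctuation.} By (F1), $\|z-\E z\|_{L^{2r}}\le Cr\sqrt k\,\cE$. By
Eq.~(\ref{eq:Phi}),
$\Var(\Phi_{jj})\le(\tau_j+\nu^2)/\hat\tau_j^2\le6/\tau$ and
$\|\Phi_{jj}\|_{L^{2r}}\le Cr/\tau$. Since $m\ge\max\{1,\tau^{-2}\}\ge1/\tau$,
(F3) gives
\begin{equation}
\|\bar x_j\|_{L^{2r}}\le\frac{Cr^2}{\sqrt m},\qquad
\|\bar\Phi_{jj}\|_{L^{2r}}\le\frac{Cr^2}{\sqrt{m\tau}}\ .\label{eq:coord}
\end{equation}
Off the diagonal, $\bar\Phi$ agrees with $(\overline{\bx\bx^\top}-I)/2$, and
deleting the diagonal of a matrix at most doubles its norm. Hence
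\[
\|\bar A\|\le\|\bar{\bx}\|_2+\|\overline{\bx\bx^\top}-I\|_2+\max_j|\bar\Phi_{jj}| .
\]
Because $d\le m\le e^r$, Eq.~(\ref{eq:coord}), (F2) and (F4) give
$\|\bar A\|_{L^{2r}}\le Cr^2\sqrt{(d+1/\tau)/m}$. Lemma~\ref{lem:mult} now
yields
\[
\|\hCov(z,A)-\Cov(z,A)\|_{L^r}\le Cr^3\sqrt{(kd+k/\tau)/m}\;\cE .
\]
Finally $k/\tau\le\max\{k^2,\tau^{-2}\}\le N$. Adding the bias proves the lemma.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}

\begin{proof}
Let $\xi$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Its first four
moments are $0,1,3/2,13/4$. Let $s$ be an independent uniform sign, put
$\theta=d^{-1/2}$, and give each $x_j$ the law of
$(\xi+\sqrt\theta s)/\sqrt{1+\theta}$. Then
\[
\kappa_j=\frac{3}{2(1+\theta)^{3/2}},\qquad
\tau=\tau_j=\frac{25\theta/4+4\theta^2}{(1+\theta)^3}\asymp d^{-1/2}.
\]
The labels are $y=x_1^2$, and $w_j^{(1)}=\sum_ic_ih_j(x_j^{(i)})$, where
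$h_j=x_j-\hat\kappa_j\Phi_{jj}$ and $c_i$ is $y_i/n$ or $(y_i-\bar y)/n$.

With probability tending to one, Hoeffding's inequality gives
$\nu\le C\sqrt{\log(d)/n}=o(\tau)$. Also with probability tending to one,
$\sum_ic_i^2\ge1/n$, because $y$ is bounded and $\Var(y)\to9/4$. Condition on
moment estimates and labels with these properties.

For $j\ge2$, the summands of $w_j^{(1)}$ are independent and centered. The
component of $h_j$ along $q_j$ shows that
$\E h_j^2\ge\hat\kappa_j^2\tau/\hat\tau_j^2\ge1/\tau$ for large $d$. So
$W=\sum_{j\ge2}(w_j^{(1)})^2$ has $\E W\ge(d-1)/(n\tau)\ge d^{1/4}/C$.

Each value of $x_j$ has probability at least $1/10$, so
$\E h_j^4\le10(\E h_j^2)^2$. Expanding the fourth power gives the same
inequality for $w_j^{(1)}$, and the triangle inequality in $L^2$ then gives
$\E W^2\le10(\E W)^2$. By the Paley--Zygmund inequality, $W\ge\E W/2$ with
conditional probability at least $(\E W)^2/(4\E W^2)\ge1/40$.
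\end{proof}

\section{Proof of Proposition \ref{prop:original}}

\begin{proof}
Let $r=\log(8n/\eta)$. Since $\tau\le C$, we have $N\le CN'$, so
Eq.~(\ref{eq:nu}) again holds with probability at least $1-e^{-r}$. The
original update satisfies
\[
\bw^{(t)}-\bw^*=(\bu^{(t-1)}+\bg^{(t)}-\bu^*)-\hk\circ\diag(Z^{(t)}-M^*).
\]
Put $S_t'=S_t+\|\diag(Z^{(t)}-M^*)\|_2$. Then $\epsilon_t\le5pS_t'$ whenever
Lemma~\ref{lem:rank} applies.

To bound $S_t'$, add the Euclidean norm of the diagonal to the norm used in
the proof of Lemma~\ref{lem:batch}. We have
$\|\ba\|_2+\|\bb\|_2+\|\Delta\|_F\le C\sqrt k\epsilon_{t-1}$. Thus
Eq.~(\ref{eq:bias}) bounds the bias by $C\nu\sqrt k\epsilon_{t-1}/\tau$, and
(F1) gives $\|z-\E z\|_{L^{2r}}\le Cr\sqrt k\epsilon_{t-1}$. In the new norm,
Eq.~(\ref{eq:coord}), (F2) and (F4) give
$\|\bar A\|_{L^{2r}}\le Cr^2\sqrt{d/(n\tau)}$. By Lemma~\ref{lem:mult},
conditionally on the past,
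\[
\|5pS_t'\|_{L^r}\le Cr^3\sqrt{N'/n}\;\epsilon_{t-1}\le(\rho/e)\,\epsilon_{t-1},
\qquad\rho\triangleq\min\{\delta,\sigma_k^*/(4\epsilon^*)\}.
\]

The same bound at $\{\bw,M\}=\{0,0\}$ shows that
$\|\hCov(y,\Phi)-M^*\|_2\le\sigma_k^*/4$ with probability at least $1-e^{-r}$.
By case (i) of Lemma~\ref{lem:rank}, $U^{(0)}$ then meets the hypothesis of
case (ii). As in Section~\ref{sec:analysis}, with probability at least
$1-2e^{-r}$ the product of the ratios $5pS_i'/\epsilon_{i-1}$ over
$1\le i\le t$ is at most $\rho^t$ for every $t$. Inductively,
$\epsilon_t\le\rho^t\epsilon^*\le\sigma_k^*/4$ for $t\ge1$, so case (ii) applies
at the next step. The total failure probability is at most $4e^{-r}\le\eta$.
\end{proof}

\end{document}
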